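# WEAK REGULARITY AND THE ATTAINABLE CONVERGENCE RATES FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Daryina, Izmailov and Solodov introduced weak regularity as one of two conditions that together give superlinear convergence of an active-set Newton method for the mixed complementarity problem (MCP). We show that, among conditions on the index sets and the Jacobian at a solution, it is necessary and sufficient for any convergence rate of the iterates to be guaranteed by a method based on local evaluations. Let $d$ be the rank deficiency of the matrix defining weak regularity. If $d=0$, a Newton-type method with restarts converges locally Q-quadratically to a solution, without an error bound for MCP. If $d\ge1$, then for every method and every rate there is a $C^\infty$ problem with the prescribed data whose isolated solution is not approached at that rate. For $C^s$ problems, $2\le s<\infty$, the best local rate for the residual after $k$ evaluations is then $k^{-s/d}$. For positive semidefinite Jacobians, monotonicity restores a rate for the iterates only when exactly one variable is free. We also find the corresponding exact condition for optimality systems, which is weaker than noncriticality of the multiplier.

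**Key words.** Mixed complementarity problem, weak regularity, Newton method, lower complexity bound, critical multiplier.

**AMS subject classifications.** 90C33, 65K05, 90C60.

## 1 Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ and $B=\{x\in\mathbf R^n\mid l\le x\le u\}$, where $-\infty\le l_i<u_i\le+\infty$. The *mixed complementarity problem* (MCP) is to

$$\text{find } x\in B \text{ with } \langle F(x),y-x\rangle\ge0\quad\forall\,y\in B. \tag{1.1}$$

Its solutions are the zeros of the natural residual $R(x)=\|x-\pi_B(x-F(x))\|$, where $\pi_B$ is the projection onto $B$. With a solution $\bar x$ one associates the index sets

$$A=\{i\mid F_i(\bar x)=0\},\quad A_+=\{i\mid l_i<\bar x_i<u_i\},\quad A_0=A\setminus A_+,\quad N=\{1,\dots,n\}\setminus A.$$

The last two split into $A_{0l},A_{0u}$ and $N_l,N_u$, according to the bound at which $\bar x_i$ lies. Following [4], we call $\bar x$ *weakly regular* if

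$$\operatorname{rank}\frac{\partial F_A}{\partial x_{A_+}}(\bar x)=|A_+|. \tag{1.2}$$

The method of [4] identifies the index sets, fixes the variables outside $A_+$, and applies a Newton-type iteration to $F_A(x)=0$. It converges superlinearly under (1.2) and a 2-regularity condition, which supplies the error bound used for identification. Together, these assumptions are weaker than semistability [3]. The experiments in [4] suggest that (1.2) is the more important of the two.

Condition (1.2) comes from the linear algebra of one particular iteration. We ask whether it is in fact a limitation of all methods. More precisely, for which index sets and Jacobians at a solution can some method guarantee fast local convergence, and what can be guaranteed for the others?

Later work has mostly sought weaker sufficient conditions for specific methods. Error bounds allow nonisolated solutions [5, 8], and noncriticality allows nonunique multipliers [10]. In semidefinite programming, a corrected semismooth Newton method needs only one nonsingular generalized Jacobian of a suitable form [7]. A counterpart of (1.2) for that setting, and its relation to semismooth Newton methods, is studied in [1].

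Lower bounds valid for all methods belong to information-based complexity. The exponent $s/n$ for global minimization of $C^s$ functions is classical [12]. For general systems in two or more variables, no fixed number of evaluations guarantees a given distance to a zero [13]. The closest result known to us is that of Sikorski and Trojan [14]: bisection is asymptotically nearly optimal for smooth scalar equations when zeros of infinite multiplicity are allowed. Recent bounds for monotone variational inequalities [16] let the dimension grow with the number of evaluations. We borrow from [12, 14] the ideas of hiding a bump from the method and of repeating this on nested sets. Here the dimension, the index sets and the Jacobian at the solution are all prescribed. To our knowledge, such data have not been classified before.

Section 2 defines the methods considered and the *defect* $d$, the amount by which the rank in (1.2) falls short. Section 3 gives the upper bounds: quadratic convergence for $d=0$, and the residual rate $k^{-s/d}$ for $d\ge1$ and $F\in C^s$. The main results are the matching lower bounds of Section 4 and the classification for monotone problems in Section 5. The latter shows, for example, that no rate for the iterates can be guaranteed on strictly convex $C^\infty$ functions of two variables whose Hessian at the minimizer has rank one. Section 6 treats optimality systems, and Section 7 contains comparisons and examples.

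Our notation is as follows. The identity matrix is $E$, and $M_{IJ}$ is the submatrix of $M$ with rows in $I$ and columns in $J$. Unmarked norms are Euclidean, and $\|\cdot\|_{C^j}$ is the largest supremum norm of the derivatives of order at most $j$. Positive (semi)definite matrices need not be symmetric. An eventually constant sequence counts as Q-quadratically convergent.

## 2 Types of Solutions and Local Methods

The box $B$ is fixed throughout.

**Definition 2.1** A *type* $\tau$ consists of an $n\times n$ matrix $M$ and a partition $(A_+,A_{0l},A_{0u},N_l,N_u)$ of $\{1,\dots,n\}$ that assigns no index to an infinite bound. A solution $\bar x$ *has type* $\tau$ if these are its index sets and $F'(\bar x)=M$. The *defect* of $\tau$ is $d=\dim K$, where

$$K=\{\xi\in\mathbf R^n\mid \xi_{A_0\cup N}=0,\ (M\xi)_A=0\}.$$

Thus weak regularity means that $d=0$. Semistability and strong regularity also depend only on the type.

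We denote by $V$ an $n\times d$ matrix whose columns form an orthonormal basis of $K$. By $\mathcal F$ we denote the affine subspace on which the variables in $A_0\cup N$ equal their assigned bounds.

**Definition 2.2** A *method* consists of a probability space $\Omega$ and a rule assigning to each $F$ and $\omega\in\Omega$ evaluation points $q^k\in\mathbf R^n$ and approximations $x^k\in\mathbf R^n$, $k=0,1,\dots$, measurable in $\omega$. We require that $q^k$ and $x^k$ do not change when $F$ is replaced by a mapping that coincides with $F$ near each of $q^0,\dots,q^{k-1}$.

Thus $k$ counts evaluations. One evaluation may return all derivatives of $F$, memory and computation are unlimited, and the rule may be designed for one particular type.

The starting point $x^0$ and any parameters are functions of $\omega$. For a deterministic algorithm with a Gaussian starting point, "almost surely" means "from Lebesgue almost every starting point", in particular from almost every point of any neighborhood of the solution. Countably many methods can be merged into one by selecting each with positive probability. Hence an almost sure lower bound provides a single problem that is hard for all of them.

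## 3 Active-Set Methods without an Error Bound for MCP

Consider the list of functions $F_i(x)$, $x_i-l_i$, $u_i-x_i$, omitting infinite bounds. Those vanishing at a solution $\bar x$ form the *active system* $\bar\Phi$. Every zero of $\bar\Phi$ near $\bar x$ solves MCP.

As in [6, 4], we select equations by a threshold. Since no error bound tells us how large it should be, we raise it whenever the iteration fails to contract quadratically. The step is that of [15]. For a system $\Phi$, let $\xi(y)$ minimize

$$\|\Phi(y)+\Phi'(y)\xi\|^2+\|\Phi(y)\|^2\|\xi\|^2, \tag{3.1}$$

with $\xi(y)=0$ if $\Phi(y)=0$. It costs one evaluation of $F$ and $F'$ and one linear system.

**Algorithm 3.1** Given $x^0$, stop if $R(x^0)=0$. Otherwise set $\theta=R(x^0)$.

1. Let $\Phi$ consist of the listed functions whose absolute value at $x^0$ is at most $\theta$. Set $y^0=x^0$.
2. Compute $\xi^j=\xi(y^j)$ and $y^{j+1}=y^j+\xi^j$, $j=0,1,\dots$, for as long as

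$$\|\xi^0\|\le\theta/2,\qquad \max\{\|\xi^j\|,R(y^j)\}\le\|\xi^{j-1}\|^2/\theta\quad(j\ge1). \tag{3.2}$$

3. If (3.2) fails, replace $\theta$ by $\sqrt\theta$ and return to step 1.

The current approximation is the latest $y^j$. The algorithm uses no information about the type.

**Theorem 3.1** *Let $F$ be $C^2$ near a solution $\bar x$. Suppose that $\bar x$ is weakly regular or, more generally, that*

$$\operatorname{dist}(x,\bar\Phi^{-1}(0))=O(\|\bar\Phi(x)\|)\quad\text{as }x\to\bar x. \tag{3.3}$$

*If $x^0$ is close enough to $\bar x$, then Algorithm 3.1 restarts finitely often and converges Q-quadratically to a solution $x^*$ with $\|x^*-\bar x\|=O(\|x^0-\bar x\|^{1/2})$. In particular, $x^*=\bar x$ if $\bar x$ is isolated.*

**Proof.** Since $\ker\bar\Phi'(\bar x)=K$, weak regularity implies (3.3).

Consider any trial in which (3.2) never fails. Then $\|\xi^j\|\le\theta\,2^{-2^j}$ and $R(y^j)\to0$, so $\{y^j\}$ converges to a solution $x^*$ within distance $\theta$ of $x^0$. For $j\ge1$ we have $\|\xi^{j+1}\|\le\|\xi^j\|/4$, whence

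$$\tfrac23\|\xi^j\|\le\|y^j-x^*\|\le\tfrac43\|\xi^j\|,\qquad \|y^{j+1}-x^*\|\le3\|y^j-x^*\|^2/\theta.$$

It remains to show that such a trial occurs with $\theta=O(\sqrt\varepsilon)$, where $\varepsilon=\|x^0-\bar x\|$.

Let $\Phi=\bar\Phi$ and $e(y)=\operatorname{dist}(y,\bar\Phi^{-1}(0))$. For $y$ near $\bar x$, the step to a nearest zero gives (3.1) the value $O(e(y)^4)$. By (3.3) and Taylor's formula, it follows that

$$\|\xi(y)\|=O(e(y)),\qquad e(y+\xi(y))=O(e(y)^2).$$

For small $\varepsilon$, induction gives $e(y^{j+1})\le e(y^j)/2$ and $\|y^j-\bar x\|=O(\varepsilon)$ for all $j$. In particular, $\|\xi^j\|\ge e(y^j)/2$. Also $R(y)=O(e(y))$, because $R$ is Lipschitzian and vanishes at the zeros of $\bar\Phi$ near $\bar x$. Therefore

$$\|\xi^0\|=O(\varepsilon),\qquad\max\{\|\xi^j\|,R(y^j)\}=O(\|\xi^{j-1}\|^2),$$

with constants independent of $x^0$ and $j$.

At $x^0$, the components of $\bar\Phi$ are $O(\varepsilon)$, while the other listed functions are bounded away from zero. Hence there is $C>1$ such that, for all small $\varepsilon$, we have $R(x^0)\le C\varepsilon$, and every $\theta\in[C\varepsilon,1/C]$ selects $\bar\Phi$ and passes all tests. The first threshold that is at least $C\varepsilon$ is at most $\sqrt{C\varepsilon}\le1/C$. So this trial, or an earlier one, never fails. ∎

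For positive defect, we combine Newton-type corrections across $K$ with subdivision along $K$.

**Theorem 3.2** *Let $\tau$ have defect $d\ge1$, and let $F$ be $C^s$, $2\le s<\infty$, near a solution $\bar x$ of type $\tau$. There is a deterministic method which, given $\tau$, $s$, $x^0$ and a sufficiently small $\Delta\ge\|x^0-\bar x\|$, produces points with*

$$\|x^k-\bar x\|=O(\Delta),\qquad R(x^k)=O(\Delta^sk^{-s/d}),\qquad k\ge1.$$

**Proof.** After a projection we may assume that $x^0\in\mathcal F$. Let $P$ be the pseudoinverse of $M_{AA_+}$, completed by zero rows outside $A_+$, and let $T(x)=x-PF_A(x)$. For $x\in\mathcal F$ near $\bar x$,

$$V^TT(x)=V^Tx,\qquad (E-VV^T)(T(x)-\bar x)=O(\|x-\bar x\|^2). \tag{3.4}$$

Put $h_i=2^{-i}\Delta$, $\beta=\sqrt{d+1}$ and $X_0=\{x^0\}$. Let $X_{i+1}$ consist of those points

$$T(x)+h_{i+1}V\sigma,\qquad x\in X_i,\quad\sigma\in\{-1,1\}^d,$$

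which lie within $(\beta+1)\Delta$ of $x^0$. Then $X_i\subset\mathcal F$ and $|X_i|\le2^{di}$. For small $\Delta$, (3.4) and induction show that $X_i$ contains a point $x$ with

$$\|V^T(x-\bar x)\|_\infty\le h_i,\qquad\|(E-VV^T)(x-\bar x)\|\le h_i.$$

Such a point is within $\beta h_i$ of $\bar x$, so it is never discarded.

For each $x\in X_i$, minimize the norm of the Taylor polynomial of $F_A$ of degree $s-1$ at $x$ over the ball in $\mathcal F$ with center $x$ and radius $\beta h_i$. Output the minimizer with the smallest value. The Taylor errors are $O(h_i^s)$, and one of the balls contains $\bar x$. Hence $\|F_A\|=O(h_i^s)$ at the output. Moreover, $R\le\|F_A\|$ on $\mathcal F$ near $\bar x$.

If $i$ is the last level completed after $k$ evaluations, then $k\le2^{d(i+2)}$, that is, $h_i\le4\Delta k^{-1/d}$. ∎

## 4 Necessity of Weak Regularity

We first hide the zero of a nonnegative function of $d$ variables. We then embed this function in an MCP of an arbitrary type with defect $d$.

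In this section $s\in\{2,3,\dots,\infty\}$, and $\{\delta_k\}$, $\{\eta_k\}$ are positive sequences such that

$$\delta_k\to0,\qquad k^{\sigma/d}\eta_k\to0\quad\text{for every finite }\sigma\le s. \tag{4.1}$$

**Lemma 4.1** *Let $d\ge1$, and let $t:\mathbf R^n\to\mathbf R^d$ be affine. Suppose that each $g\in C^s(\mathbf R^d)$ defines a mapping $F^g$, and that $F^g$ near $x$ is determined by $g$ near $t(x)$. For any method and any $a_0,\gamma>0$, there is $g\in C^s(\mathbf R^d)$ with $0\le g\le\gamma$ and with exactly one zero $\bar t$, $\|\bar t\|_\infty\le a_0$, such that the method applied to $F^g$ almost surely satisfies*

$$\|t(x^k)-\bar t\|\ge\delta_k,\quad g(t(x^k))\ge\eta_k\quad\text{for infinitely many }k.$$

**Proof.** Fix a $C^\infty$ function $\chi\le1$ supported in $(-1/2,1/2)^d$, equal to $1$ on $[-1/4,1/4]^d$, and with zero integral. For a cube $Q$ with center $z$ and side $a$, put $\chi_Q=\chi((\cdot-z)/a)$.

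We choose integers $k_1<k_2<\cdots$ recursively, and set

$$m_j=\lceil2(2^jk_j)^{1/d}\rceil,\qquad a_j=a_{j-1}/(2m_j),\qquad\varepsilon_j=\eta_{k_j}.$$

With $j$ and $a_{j-1}$ fixed, $1/a_j=O(k_j^{1/d})$. By (4.1), we can therefore take $k_j$ so large that

$$\varepsilon_j\|1-\chi(\cdot/a_j)\|_{C^{\min\{j,s\}}}\le2^{-j}\gamma,\qquad\Big(\frac{4\delta_{k_j}}{a_{j-1}}+\frac2{m_j}\Big)^d\le2^{-j}. \tag{4.2}$$

Next we choose closed cubes $Q_j$ of side $a_j$, starting with $Q_0$ centered at the origin. Given $Q_0,\dots,Q_{j-1}$, apply the method to $F^{g_{j-1}}$, where

$$g_{j-1}=\sum_{1\le i<j}\varepsilon_i(1-\chi_{Q_i})+\sum_{i\ge j}\varepsilon_i.$$

Divide the cube of side $a_{j-1}/2$ concentric with $Q_{j-1}$ into $m_j^d$ closed cubes of side $a_j$. Call one of them *exposed* if it contains $t(q^k)$ for some $k<k_j$, or if its distance from $t(x^{k_j})$ is less than $\delta_{k_j}$. For each $\omega$, at most

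$$2^dk_j+(2\delta_{k_j}/a_j+2)^d\le2^{1-j}m_j^d$$

cubes are exposed. Hence some cube is exposed with probability at most $2^{1-j}$. Take it as $Q_j$.

Let $g=\sum_{j\ge1}\varepsilon_j(1-\chi_{Q_j})$. By (4.2), $g\in C^s$ and $0\le g\le\gamma$. The cubes $Q_j$ have one common point $\bar t$. Every $\chi_{Q_j}$ equals $1$ there, so $g(\bar t)=0$. Outside $Q_j$ we have $g=g_{j-1}\ge\varepsilon_j$, so there is no other zero.

If $Q_j$ is not exposed, then $F^g$ and $F^{g_{j-1}}$ coincide near the first $k_j$ evaluation points. They give the same $x^{k_j}$, and both asserted inequalities hold for $k=k_j$. By the Borel–Cantelli lemma, almost surely this happens for all large $j$. ∎

Given a type, fix $c\in\mathcal F$ with $l_i<c_i<u_i$ for $i\in A_+$. Define $b\in\mathbf R^n$ by $b_i=0$ on $A$, $b_i=1$ on $N_l$, and $b_i=-1$ on $N_u$.

**Theorem 4.1** *Let $\tau$ have defect $d\ge1$, and assume (4.1). For every method there exist $F\in C^s$, a solution $\bar x$ of type $\tau$, and a neighborhood $U$ of $\bar x$ containing no other solution, such that almost surely the following both hold for infinitely many $k$:*

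$$\|x^k-\bar x\|\ge\delta_k,\qquad R(x^k)\ge\eta_k\ \text{ if }x^k\in U.$$

**Proof.** Let $A_+\subset J\subset A$. For $\xi\in K$ we have $M_{JJ}\xi_J=0$, so every such $M_{JJ}$ is singular. Finitely many proper subspaces cannot cover $\mathbf R^n$. Hence there is one vector $w$ with $w_J\notin\operatorname{im}M_{JJ}$ for all these $J$. Choose vectors $\lambda^J$ such that

$$M_{JJ}^T\lambda^J=0,\qquad\langle\lambda^J,w_J\rangle=1. \tag{4.3}$$

Put $t(x)=V^T(x-c)$ and $y(x)=x-c-Vt(x)$, and define

$$F^g(x)=b+M(x-c)+h(x)w,\qquad h(x)=\|y(x)\|^2+g(t(x)).$$

The $i$th component of $x-\pi_B(x-F^g(x))$ is the median of $x_i-u_i$, $F_i^g(x)$ and $x_i-l_i$. Take a small open ball $U$ around $c$ and a small $\gamma>0$, so that $F^g$ is close to $b$ on $U$ whenever $0\le g\le\gamma$. On $U$ the median then equals $F^g_i(x)$ for $i\in A_+$, it equals $x_i-c_i$ for $i\in N$, and it is one of these two numbers for $i\in A_0$.

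Thus for each $x\in U$ there is $J$ with $A_+\subset J\subset A$ such that

$$R(x)^2=\|F^g_J(x)\|^2+\|(x-c)_{J'}\|^2,$$

where $J'$ is the complement of $J$. By (4.3),

$$h(x)=\langle\lambda^J,\,F_J^g(x)-M_{JJ'}(x-c)_{J'}\rangle.$$

Consequently, for some $\kappa>0$ independent of $g$,

$$R(x)\ge\kappa\big(\|y(x)\|^2+g(t(x))\big)\quad\forall\,x\in U. \tag{4.4}$$

Apply Lemma 4.1 with $\eta_k/\kappa$ in place of $\eta_k$, and with $a_0$ so small that $\bar x=c+V\bar t\in U$. Let $F=F^g$. The nonnegative function $h$ vanishes at $\bar x$, so $F'(\bar x)=M$. Also $\bar x\in\mathcal F$ and $F_A(\bar x)=(MV\bar t)_A=0$. The required strict inequalities hold by the choice of $U$, so $\bar x$ is a solution of type $\tau$.

By (4.4), it is the only solution in $U$. The two estimates follow from the lemma, (4.4), and $\|x-\bar x\|\ge\|t(x)-\bar t\|$. ∎

For finite $s$, this shows that $k^{-s/d}$ in Theorem 3.2 cannot be replaced by any prescribed sequence of smaller order. The radius $\Delta$ gives no advantage, since it can be included in $\omega$ with a positive density. For $s=\infty$, the choice $\eta_k=e^{-\sqrt k}$ rules out even linear convergence of the residual within $U$.

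**Corollary 4.1** *The following properties of a type $\tau$ are equivalent.*

(i) *Its defect is zero.*

(ii) *Some deterministic method converges Q-quadratically to every isolated solution of type $\tau$ of every $C^\infty$ problem, from all sufficiently close starting points.*

(iii) *The same holds with Q-quadratic convergence replaced by $\|x^k-\bar x\|=O(\delta_k)$, for some positive sequence $\delta_k\to0$ independent of the problem and the starting point.*

**Proof.** Theorem 3.1 shows that (i) implies (ii), and (ii) gives (iii) with $\delta_k=1/(k+1)$. If $d\ge1$, apply Theorem 4.1 with $\sqrt{\delta_k}$ and a Gaussian starting point. The estimate in (iii) then fails from almost every starting point. ∎

## 5 Monotone Problems

The solutions constructed above are unstable: by (4.4), they disappear when a small positive constant is added to $g$. One might expect monotonicity to restore a rate, at least for $d=1$, where only one direction is degenerate. The answer turns out to depend on $|A_+|$.

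**Theorem 5.1** *Let $\tau$ have defect $d\ge1$ and a positive semidefinite matrix $M$.*

(a) *Let $|A_+|\ge2$. For every method and every positive sequence $\delta_k\to0$, there is a strictly monotone $F\in C^\infty$ whose unique solution $\bar x$ has type $\tau$, such that almost surely $\|x^k-\bar x\|\ge\delta_k$ for infinitely many $k$.*

(b) *Let $|A_+|=1$. If $F\in C^2$ is monotone on $\mathbf R^n$ and $\bar x$ is an isolated solution of type $\tau$, then bisection, given $\tau$ and $\Delta\ge\|x^0-\bar x\|$, achieves $\|x^k-\bar x\|\le2^{-k}\Delta$.*

(c) *Let $|A_+|=1$. For every method with countable $\Omega$ (for example, a deterministic method with rational starting points), there is a strictly monotone $F\in C^\infty$ whose unique solution $\bar x$ has type $\tau$, such that $\liminf_k\|x^k-\bar x\|^{1/k}>0$ for every $\omega$.*

*In (a) and (c), $F'(x)$ is positive definite for all $x\ne\bar x$. If $M$ is symmetric, $F$ is the gradient of a strictly convex function.*

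The idea is to maintain a whole segment of solutions. A second free variable lets us move this segment away from each evaluation point without shortening it.

Fix a unit vector $\xi\in K$. If $|A_+|\ge2$, fix also a unit vector $v\perp\xi$ supported in $A_+$. Let $S\subset\mathcal F$ be a compact segment of positive length parallel to $\xi$. We call $(F,S)$ *admissible* if

- $F(x)=Mx+\nabla h(x)$ for some $h\in C^\infty(\mathbf R^n)$;
- $F_A=0$ and $F'=M$ on $S$;
- $F'$ is positive definite outside $S$.

Write $t=\langle\xi,x-c\rangle$. For a compact interval $I$, let $\gamma_I$ be a convex $C^\infty$ function vanishing on $I$, with $\gamma_I''>0$ outside $I$.

**Lemma 5.1** (i) *For $0<a<1/8$, there is an admissible pair with $S=\{c+t\xi\mid|t|\le a\}$ and $F(c)=b$.*

(ii) *Let $(F,S)$ be admissible, and let $W$ be a compact neighborhood of $S$. Let $S_\varepsilon$ be either a fixed subsegment of $S$ of positive length or, if $|A_+|\ge2$, the translate $S+\varepsilon v$. For all small $\varepsilon>0$ there is an admissible pair $(F_\varepsilon,S_\varepsilon)$ with $F_\varepsilon=F$ outside $W$. Moreover, $\|F_\varepsilon-F\|_{C^j}\to0$ as $\varepsilon\to0$, for every $j$.*

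**Proof.** (i) Put $y=x-c-t\xi$ and $\varphi=(1+t^2)\|y\|^2+\gamma_{[-a,a]}(t)$. The $y$-block of the Hessian of $\varphi$ is $2(1+t^2)E$, and its Schur complement is

$$2\|y\|^2\frac{1-3t^2}{1+t^2}+\gamma_{[-a,a]}''(t).$$

Hence, for $\|x-c\|\le1/2$ and $x\notin S$, the Hessians of $\varphi$ and $\varphi^2$ are positive definite. On $S$, the gradient and Hessian of $\varphi^2$ vanish.

Take a smooth cutoff $\chi$ equal to $1$ for $\|x-c\|\le1/4$ and to $0$ for $\|x-c\|\ge1/2$. Let

$$F(x)=b+M(x-c)+\nabla\big(\chi\varphi^2+\lambda\gamma_{[0,1/64]}(\|x-c\|^2)\big).$$

The function multiplied by $\lambda$ vanishes for $\|x-c\|\le1/8$ and has a positive definite Hessian elsewhere. For large $\lambda$ it dominates on the compact annulus $1/4\le\|x-c\|\le1/2$. The pair is then admissible.

(ii) Let $\chi$ be a smooth cutoff supported in $W$ and equal to $1$ on an open set $O\supset S$. We set $F_\varepsilon=F+\nabla(\chi\psi_\varepsilon)$, with $\psi_\varepsilon$ chosen as follows.

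For a subsegment, given by $t\in I$, let $\ell$ be the line containing $S$ and take

$$\psi_\varepsilon(x)=\varepsilon\big(\operatorname{dist}(x,\ell)^2+\gamma_I(t)\big)^2.$$

This function is convex. Its Hessian is positive definite on $S\setminus S_\varepsilon$, while its gradient and Hessian vanish on $S_\varepsilon$.

For a translate, take

$$\psi_\varepsilon(x)=h(x-\varepsilon v)-h(x)-\varepsilon\langle Mv,x\rangle.$$

Then $F_\varepsilon(x)=F(x-\varepsilon v)$ on $O$, and $S_\varepsilon\subset O\cap\mathcal F$ for small $\varepsilon$.

In both cases the conditions for admissibility hold on $O$, and $\chi\psi_\varepsilon\to0$ in every $C^j$ norm. On the compact set $W\setminus O$ the matrices $F'(x)$ are uniformly positive definite. So $F_\varepsilon'$ is positive definite there for small $\varepsilon$. ∎

**Proof of Theorem 5.1.** Take $(F^0,S_0)$ from Lemma 5.1(i). For small $a$, there is a compact neighborhood $W_0$ of $S_0$ on which $l_i<x_i<u_i$ for $i\in A_+$, and $b_iF^0_i(x)\ge1/2$ for $i\in N$.

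For (a) and (c) we construct admissible pairs $(F^j,S_j)$ and nested compact neighborhoods $W_j$ of $S_j$, with diameters tending to zero, such that

$$F^j=F^{j-1}\text{ outside }W_{j-1},\qquad\|F^j-F^{j-1}\|_{C^j}\le4^{-j}. \tag{5.1}$$

Then $F^j$ converges to some $F\in C^\infty$, and the sets $W_j$ shrink to a point $\bar x\in\mathcal F$. Passing to the limit along the segments gives $F_A(\bar x)=0$ and $F'(\bar x)=M$. Since $\sum_j4^{-j}<1/2$, the signs of $F_N$ are preserved. Thus $\bar x$ is a solution of type $\tau$.

Outside $W_j$ we have $F=F^j$, so $F'$ is positive definite except at $\bar x$. Hence $F$ is strictly monotone and the solution is unique. Finally, $F'-M$ is symmetric, so $F$ is a gradient when $M$ is symmetric. Below, $L$ denotes the length of $S_{j-1}$.

(a) Let $P_k(G,Q)$ be the probability that one of the points $q^0,\dots,q^{k-1}$, computed for the mapping $G$, lies in $Q$. Choose $k_j>k_{j-1}$ with $\delta_{k_j}\le2^{-j-3}L$, where $k_0=0$.

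Suppose that $(G,S)$ is admissible, $S\subset\operatorname{int}W_{j-1}$, and $P_k(G,S)<2^{-j}$. This is true for $k=0$ and $(F^{j-1},S_{j-1})$. By continuity of measure, $P_k(G,W)<2^{-j}$ for some compact neighborhood $W\subset W_{j-1}$ of $S$. The segments $S+\varepsilon v$ are pairwise disjoint. So for all but countably many $\varepsilon$, the point $q^k$ computed for $G$ lies in $S+\varepsilon v$ with probability zero.

Take such an $\varepsilon$, small, and let $G_\varepsilon$ be given by Lemma 5.1(ii). If $q^0,\dots,q^{k-1}$ avoid $W$, then $q^0,\dots,q^k$ are the same for $G$ and $G_\varepsilon$. Therefore

$$P_{k+1}(G_\varepsilon,S+\varepsilon v)\le P_k(G,W)<2^{-j}.$$

After $k_j$ such translations, we have an admissible pair $(G,S)$ with $S$ still of length $L$. We also have a compact neighborhood $W\subset W_{j-1}$ of $S$ with $P_{k_j}(G,W)<2^{-j}$.

Divide $S$ into $2^j$ equal parts and take the middle half of each. The open $2^{-j-2}L$-neighborhoods of these halves are disjoint. So one of these neighborhoods contains the point $x^{k_j}$ computed for $G$ with probability at most $2^{-j}$. Let $S_j$ be the corresponding half, and obtain $F^j$ from $G$ by Lemma 5.1(ii), applied within $W$. Choose $W_j\subset W$ within distance $2^{-j-3}L$ of $S_j$. The finitely many modifications can be made small enough for (5.1).

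The limit $F$ equals $G$ outside $W$. Hence, with probability at least $1-2^{1-j}$, it gives the same $x^{k_j}$ as $G$, and

$$\|x^{k_j}-\bar x\|\ge2^{-j-2}L-2^{-j-3}L\ge\delta_{k_j}.$$

The Borel–Cantelli lemma proves (a).

(b) Let $A_+=\{i\}$, so that $M_{ji}=0$ for all $j\in A$. The function $F_i$ is nondecreasing along the line $\mathcal F$. It suffices to show that $\bar x$ is its only zero there, since its sign then drives the bisection.

Otherwise $F_i$ vanishes on a segment of $\mathcal F$ ending at $\bar x$. On this segment the nonnegative function $\partial_iF_i$ vanishes, so $\partial_j\partial_iF_i=0$ for all $j$. The positive semidefinite matrix $F'+F'^T$ has a zero $i$th diagonal entry there, so $\partial_iF_j=-\partial_jF_i$. Differentiating along the segment gives $\partial_i^2F_j=0$. Since $F_j(\bar x)=M_{ji}=0$ for $j\in A$, we obtain $F_A=0$ on the segment. This contradicts the isolation of $\bar x$.

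(c) Enumerate $\Omega$ as $\omega_1,\omega_2,\dots$, with repetitions if necessary. At stage $j=2^{i-1}(2k+1)$, consider $q^k$ and $x^k$ computed for $F^{j-1}$ and $\omega_i$. Divide $S_{j-1}$ into five equal parts. Among the first, third and fifth, one is at distance at least $L/10$ from both points. Take it as $S_j$, obtain $F^j$ satisfying (5.1) from Lemma 5.1(ii), and choose $W_j\subset W_{j-1}$ within distance $L/20$ of $S_j$.

By induction, the evaluation points treated at earlier stages lie outside $W_{j-1}$ and are unaffected by later modifications. These include $q^0,\dots,q^{k-1}$ for $\omega_i$. Thus $q^k$ and $x^k$ are the same for the limit $F$, and $\|x^k-\bar x\|\ge L/20$. Since $L=2a\,5^{1-j}$, the lower limit in (c) is at least $5^{-2^i}$. ∎

## 6 Karush-Kuhn-Tucker Systems

The Karush-Kuhn-Tucker (KKT) system for minimizing $f(z)$ subject to $G(z)\ge0$ is the MCP with

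$$x=(z,\mu),\qquad B=\mathbf R^p\times\mathbf R^m_+,\qquad F(x)=\big(\nabla f(z)-G'(z)^T\mu,\ G(z)\big).$$

The type of a KKT point $(\bar z,\bar\mu)$ is given by the Hessian $H$ of the Lagrangian, the matrix $D=G'(\bar z)$, and the sets $I=\{i\mid G_i(\bar z)=0\}$ and $I_+=\{i\mid\bar\mu_i>0\}$. Writing $D_I$ for the rows of $D$ in $I$, we have

$$K=\{(\zeta,\nu)\mid H\zeta=D^T\nu,\ D_I\zeta=0,\ \nu_i=0\ \forall\,i\notin I_+\}.$$

Since $F$ is affine in $\mu$, nothing can be hidden along purely dual directions. Within this class the exact condition is therefore weaker than (1.2):

$$D_I\zeta=0,\quad H\zeta\in\operatorname{im}D_{I_+}^T\quad\Longrightarrow\quad\zeta=0. \tag{6.1}$$

**Theorem 6.1** *Let $D$, $I_+\subset I$ and a symmetric matrix $H$ be given.*

(a) *If (6.1) holds, then the conclusions of Theorem 3.1 hold at every KKT point of this type, for all $f,G\in C^3$.*

(b) *If (6.1) fails, then for every method and every positive sequence $\delta_k\to0$ there exist $f\in C^\infty$, an affine $G$, and a KKT point $(\bar z,\bar\mu)$ of this type with the following properties. All nearby KKT points have $z=\bar z$, and almost surely $\|z^k-\bar z\|\ge\delta_k$ for infinitely many $k$.*

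(c) *If, in (b), $H$ is positive semidefinite and $\dim\ker D_I\ge2$, then $f$ can be taken strictly convex.*

**Proof.** (a) By (6.1), all elements of $K$ have $\zeta=0$. Hence $\bar\Phi$ vanishes on $\bar x+K$. If $\hat x$ is the projection of $x$ onto this set, then

$$\bar\Phi(x)=\bar\Phi'(\bar x)(x-\hat x)+o(\|x-\hat x\|)\quad\text{as }x\to\bar x.$$

Since $\bar\Phi'(\bar x)$ is injective on $K^\perp$, this gives (3.3).

(b) Take $(\zeta,\nu)\in K$ with $\|\zeta\|=1$, and put $t=\langle\zeta,z\rangle$, $y=z-t\zeta$. Let $\mu^*$ be the indicator vector of $I_+$, and let $e$ be that of the complement of $I$. Define

$$G(z)=Dz+e,\qquad f(z)=\langle\mu^*,Dz\rangle+\tfrac12\langle Hz,z\rangle+t\|y\|^4+\int_{-1}^tg(r)\,dr.$$

Then

$$\nabla f(z)=D^T\mu^*+Hz+(\|y\|^4+g(t))\zeta+4t\|y\|^2y.$$

So Lemma 4.1 applies, with $d=1$, $s=\infty$ and $\eta_k=2^{-k}$. For small $a_0$, the point $(\bar z,\bar\mu)=(\bar t\zeta,\ \mu^*+\bar t\nu)$ is a KKT point of the given type, because $g(\bar t)=g'(\bar t)=0$. The lower bound follows from the lemma.

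At a nearby KKT point, $D_{I_+}z=0$ and $\mu_i=0$ for $i\notin I$. Taking the inner product of the stationarity equation with $\zeta$, we obtain

$$0=\langle\mu^*-\mu,D\zeta\rangle+\langle\nu,Dz\rangle+\|y\|^4+g(t)=\|y\|^4+g(t).$$

Hence $z=\bar z$.

(c) Now $\langle H\zeta,\zeta\rangle=\langle\nu,D\zeta\rangle=0$, so $H\zeta=0$. Rotate coordinates so that $\ker D_I$ is spanned by the first $r\ge2$ basis vectors. On the box $[-a,a]^r\times\mathbf R_+^{p-r}$, consider the type with $M=H$, $A_+=\{1,\dots,r\}$, and all other indices in $A_{0l}$. Its defect is positive.

With $G$ as above and $f=f_0+\langle\mu^*,D\,\cdot\rangle$, a method for the KKT system induces a method for the MCP with mapping $\nabla f_0$ on this box. Theorem 5.1(a) gives a strictly convex $f_0$ and a point $\bar z\in\ker D_I$ with $\nabla f_0(\bar z)=0$ and $\nabla^2f_0(\bar z)=H$, for which the lower bound holds. For small $a$, $(\bar z,\mu^*)$ is a KKT point of the given type. By strict convexity, every KKT point has $z=\bar z$. ∎

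Access to values of $f$ does not affect (b) or (c). The bumps in Lemma 4.1 have zero integral, and Lemma 5.1(ii) changes the potential only inside $W$. So the objective values also agree at the evaluation points compared in the proofs.

## 7 Comparison with Other Conditions and Examples

By Corollary 4.1, any condition on the type that guarantees a local convergence rate for smooth MCPs, for any method, must imply weak regularity. This explains the implication from semistability proved in [4, Proposition 3.2]. Theorem 3.1 shows that the other assumption of [4] can be dropped once restarts are allowed.

For KKT systems, a vector violating (6.1) also solves the system defining a critical multiplier [10]. Hence noncriticality implies (6.1). The converse fails for $f(z)=z^4/4$ and $G(z)=z$, which is [4, Example 6.3]. Criticality alone is therefore no obstacle to quadratic convergence.

The necessity statements concern all smooth problems of a given type. They do not say that each problem with $d\ge1$ is hard. Second-order conditions [9], polynomial structure [11], and error bounds relative to nonisolated solution sets [5, 8] can give fast convergence with positive defect. Our results show that some such information beyond the type is indispensable.

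**Example 7.1** Let $B=\mathbf R^2_+$, $t=x_1-1$, and $F(x)=(e^{-1/t^2},\ t+x_2)$, extended by continuity to $t=0$. This is a flat version of [4, Example 3.1]. The solution $(1,0)$ is isolated and weakly regular, and no Hölderian error bound holds.

At $(1+t,0)$ with small $t>0$, the logarithmic threshold of [4] is asymptotic to $t^2$, so index $2$ is wrongly assigned to $N$. The resulting iteration is $t\mapsto t-t^3/2$, which converges sublinearly. Algorithm 3.1 converges Q-quadratically from a full neighborhood.

The next example shows that the exponent $s/d$ is not governed by the coranks of the smooth pieces of MCP.

**Example 7.2** Let $B=\mathbf R_+^{2m}$, $A_+=\{1,\dots,m\}$, $A_{0l}=\{m+1,\dots,2m\}$, and

$$M=\begin{pmatrix}0&0\\Q&0\end{pmatrix},$$

where $Q$ is $m\times m$. Every $M_{JJ}$ with $J\supset A_+$ has corank at least $m$, whereas $d=m-\operatorname{rank}Q$. For nonsingular $Q$, quadratic convergence is attainable. For $\operatorname{rank}Q=m-1$, the optimal residual rate on $C^s$ problems is $k^{-s}$, whatever $m$ is.

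The last example shows all three monotone regimes with the same symmetric part of the Jacobian.

**Example 7.3** Let $B=\mathbf R_+\times\mathbf R$, $N=\emptyset$, and

$$M=\begin{pmatrix}1&\alpha\\-\alpha&0\end{pmatrix}.$$

Consider monotone $C^\infty$ problems with an isolated solution of such a type.

- If $\bar x_1=0$ and $\alpha\ne0$, the solution is weakly regular but not semistable. Quadratic convergence is attainable by Theorem 3.1.
- If $\bar x_1=0$ and $\alpha=0$, linear convergence is attainable, and no deterministic method can guarantee superlinear convergence, by Theorem 5.1(b) and (c).
- If $\bar x_1>0$ and $\alpha=0$, no method can guarantee any rate for the iterates, by Theorem 5.1(a).

## References

[1] C. Bao, C. Ding, F. Feng, and J. Li. Stratification for nonlinear semidefinite programming. arXiv:2601.08362, 2026.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022. (Smooth convex counterexamples for particular algorithms; compare Section 5.)

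[3] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, 29:161–186, 1994.

[4] A.N. Daryina, A.F. Izmailov, and M.V. Solodov. A class of active-set Newton methods for mixed complementarity problems. *SIAM Journal on Optimization*, 15:409–429, 2004.

[5] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

[6] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1998.

[7] F. Feng, C. Ding, and X. Li. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814, 2024.

[8] A. Fischer, M. Herrich, A.F. Izmailov, and M.V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Computational Optimization and Applications*, 63:425–459, 2016.

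[9] A.F. Izmailov and M.V. Solodov. Superlinearly convergent algorithms for solving singular equations and smooth reformulations of complementarity problems. *SIAM Journal on Optimization*, 13:386–405, 2002.

[10] A.F. Izmailov and M.V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, Cham, 2014.

[11] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoretical Computer Science*, 359:111–122, 2006.

[12] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[13] K. Sikorski. *Optimal Solution of Nonlinear Equations*. Oxford University Press, New York, 2001.

[14] K. Sikorski and G.M. Trojan. Asymptotic near optimality of the bisection method. *Numerische Mathematik*, 57:421–433, 1990.

[15] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg-Marquardt method. *Computing Supplementum*, 15:239–249, 2001.

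[16] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
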